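\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\xo}{\texttt{xOrder}}

\begin{document}

\title{Ranking Fairness Guarantees for xOrder through a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
When a ranking decides who is served first, it should be both accurate and
fair to different protected groups. The post-processing algorithm \xo{} of
Cui, Pan, Zhang and Wang merges the rankings of two groups by dynamic
programming, with the objective ``AUC minus $\lambda$ times disparity''.
Their main theorem says that the output is optimal for $\lambda=0$, and
that as $\lambda\to\infty$ its disparity is at most an explicit number
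$\eps$ for each of three fairness metrics. We give a short, self-contained
proof. All three bounds come from one invariant: if a cell of the table
has value at least $-\lambda\eps$, then so does one of its successors.
The argument also shows that the disparity is at most $\eps+1/\lambda$ for
every $\lambda>0$.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Risk scores are used to rank patients, borrowers and defendants, and an
accurate score may still favor one group over another. In bipartite
ranking, such disparity is often measured by counting pairs. Examples are
the xAUC of Kallus and Zhou~\cite{kallus} and the pairwise ranking
fairness (PRF) of Beutel \emph{et al.}~\cite{beutel}.

To reduce it, Cui \emph{et al.}~\cite{cui21,cui23} introduced \xo{}, which
interleaves the two groups without changing the order inside either one.
Theorem~1 of~\cite{cui23} describes the two ends of the trade-off. If the
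weight $\lambda$ on disparity is zero, the output maximizes AUC. If
$\lambda\to\infty$, the output has small disparity under xAUC, PRF or the
unsupervised metric URF, whichever is being penalized.

The second claim is the one that needs an idea. It is easy to build a
nearly fair ordering greedily, by always serving the group that is behind.
But \xo{} keeps one partial ordering per cell, and it may discard the
greedy one for a rival whose disparity is larger or has the opposite sign.

In this paper, we avoid any analysis of the rival by placing the invariant
on the objective value. An update maximizes that value, so a lower bound
on it survives whichever candidate wins. This has three benefits:
\begin{itemize}
\item we never need to identify the path that the algorithm selects, or
the pattern of signs in its table;
\item one argument covers all three metrics and every way of breaking ties;
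\item the argument works directly at each finite $\lambda>0$, and gives a
stronger statement than the limiting one.
\end{itemize}

Section~\ref{sec:related} discusses earlier work,
Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:alg}
states the algorithm and the theorem. Section~\ref{sec:end} concludes.
The Appendix contains the complete proofs, which use no outside result.

\section{Related Works}\label{sec:related}
\noindent\textbf{Ranking fairness.}
Hardt \emph{et al.}~\cite{hardt} post-process scores to obtain fair binary
decisions. For rankings, Kallus and Zhou~\cite{kallus} transform the
scores of one group, and Liu \emph{et al.}~\cite{liu} adjust scores by
optimal transport. Beutel \emph{et al.}~\cite{beutel} and Vogel
\emph{et al.}~\cite{vogel} impose fairness during training.

The closest work is that of Cui \emph{et al.}, to whom the algorithm and
the theorem are due. Optimality and the xAUC and PRF bounds appear
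in~\cite{cui21}, and the URF bound is added in~\cite{cui23}. The only
earlier proofs we know of are in the appendices of those papers. We were
unable to consult these appendices, so we make no line-by-line comparison.
As we recall it, the original argument also uses induction over
subproblems and the bounded change of disparity in one step. We claim
neither idea.

\smallskip
\noindent\textbf{Dynamic programming and greedy balancing.}
The case $\lambda=0$ is Bellman's principle of optimality~\cite{bellman}.
Controlling a running sum by adding a term of the opposite sign is the
device behind Riemann's rearrangement theorem. Rastogi and
Joachims~\cite{rastogi} use a related greedy merge for another ranking
fairness criterion. Our contribution is the threshold on the objective,
which transfers the greedy guarantee to the table of \xo{} at every
$\lambda>0$.

\section{Bipartite Ranking Fairness Problem}\label{sec:problem}
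\subsection{Notations}
The groups are $A=\{a_1,\dots,a_{n^a}\}$ and $B=\{b_1,\dots,b_{n^b}\}$,
each listed by decreasing score. For $y\in\{0,1\}$, let $A_y$ and $B_y$ be
their instances with label $y$, and put $T_y=A_y\cup B_y$. These sets have
sizes $n_y^a$, $n_y^b$ and $n_y$. Any size used in a denominator is
assumed to be positive.

\begin{definition}[Orderings and prefixes]
A \emph{prefix at the cell} $(i,j)$ is an interleaving of
$a_1,\dots,a_i$ and $b_1,\dots,b_j$ that preserves both orders. A prefix
at the last cell $(n^a,n^b)$ is a \emph{cross-group ordering}. We write
$o\oplus x$ for the prefix $o$ followed by $x$, where $x$ is the next
unplaced instance of either group.
\end{definition}

\begin{definition}[Settled pairs]
A prefix $o$ \emph{settles} the pair $(x,z)$ if $x$ precedes $z$ in every
cross-group ordering that begins with $o$. We write $P_o(X,Z)$ for the
fraction of the pairs in $X\times Z$ that $o$ settles.
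\end{definition}

The order of two instances of the same group is settled from the start.
If $x$ and $z$ are in different groups, $(x,z)$ is settled exactly when
$x$ has been placed and $z$ was not placed before it.

\smallskip
\noindent\textbf{Utility.} Put $U(o)=P_o(T_1,T_0)\in[0,1]$. For a
cross-group ordering, this is the AUC.

\subsection{Disparity Metrics}
\begin{definition}[Signed disparity]\label{def:D}
According to the metric chosen, $D(o)$ is
\[
\begin{array}{ll}
\text{URF:}  & P_o(A,B)-P_o(B,A),\\[2pt]
\text{xAUC:} & P_o(A_1,B_0)-P_o(B_1,A_0),\\[2pt]
\text{PRF:}  & P_o(A_1,T_0)-P_o(B_1,T_0).
\end{array}
\]
\end{definition}
For a cross-group ordering, $|D|$ is the disparity $\Delta\mathrm{URF}$,
$\Delta\mathrm{xAUC}$ or $\Delta\mathrm{PRF}$ of~\cite{cui23}. Fix one
metric, and let $\eps=\max(\eps_a,\eps_b)$, where
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & \eps_a & \eps_b & M\\ \hline
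\text{URF}  & 1/n^a & 1/n^b & n^an^b\\
\text{xAUC} & 1/n_1^a & 1/n_1^b & n_0^an_1^an_0^bn_1^b\\
\text{PRF}  & n_0^b/(n_0n_1^a) & n_0^a/(n_0n_1^b) & n_0n_1^an_1^b
\end{array}
\]
The integer $M$ is a common denominator of $\eps$ and all values of $D$.

\subsection{Problem Formulation}
Given $\lambda\ge0$, one seeks a cross-group ordering that maximizes
\begin{equation}\label{eq:J}
J(o)=U(o)-\lambda|D(o)|.
\end{equation}
This formula also makes sense for prefixes. We need the following
elementary facts, which are checked in Appendix~\ref{app:step}.

\begin{proposition}\label{prop:step}
For each of the three metrics:
\begin{itemize}
\item[(a)] Appending $x$ raises $U$ by a nonnegative amount that depends
only on $x$ and the current cell.
\item[(b)] Appending from $A$ raises $D$, and appending from $B$ lowers
$D$, by an amount in $[0,\eps]$. The amount is $0$ if the other group is
exhausted.
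\item[(c)] Some prefix at a cell $(i,0)$ or $(0,j)$ has $|D|\le\eps$.
\end{itemize}
\end{proposition}

\section{Algorithm}\label{sec:alg}
\subsection{xOrder with Two Protected Groups}
Algorithm~\ref{alg} restates \xo{}. It stores one prefix $o^*(p)$ at each
cell $p$.

\begin{algorithm}
\caption{\xo{}~\cite{cui21,cui23}}\label{alg}
\KwIn{$\lambda$ and the sorted, labeled groups $A$, $B$}
At each cell $(i,0)$ and $(0,j)$, store its unique prefix\;
\For{$i=1,\dots,n^a$}{
 \For{$j=1,\dots,n^b$}{
  Let $o^*(i,j)$ be whichever of $o^*(i-1,j)\oplus a_i$ and
  $o^*(i,j-1)\oplus b_j$ has the larger $J$, with ties broken
  arbitrarily\;}}
\KwOut{$o_\lambda=o^*(n^a,n^b)$}
\end{algorithm}

The main text of~\cite{cui23} writes the comparison for xAUC, using a
function $\widehat G$. Its two partial xAUC terms are obtained by
appending the rest of $B$, respectively the rest of $A$, to $o$. With the
denominators of the full sample, they equal $P_o(A_1,B_0)$ and
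$P_o(B_1,A_0)$. Hence
\begin{align*}
\widehat G(o)
&=\tfrac{n_1^an_0^b}{n_1n_0}P_o(A_1,B_0)
 +\tfrac{n_1^bn_0^a}{n_1n_0}P_o(B_1,A_0)-\lambda|D(o)|\\
&=J(o)-U(\varnothing),
\end{align*}
so $\widehat G$ and $J$ make the same choices. That text leaves URF and
PRF to analogy. Definition~\ref{def:D} makes our reading explicit: every
metric is evaluated on the settled pairs. In particular, the within-group
part of PRF, which no interleaving can change, enters as a constant.

The one property of the update that we use is that, if appending $x$ leads
from the cell $p$ to the cell $q$, then
\begin{equation}\label{eq:update}
J(o^*(q))\ \ge\ J(o^*(p)\oplus x).
\end{equation}
When $q$ is $(i,0)$ or $(0,j)$, this holds with equality.

\subsection{Utility and Fairness Guarantees}
\begin{theorem}\label{thm}
Run \xo{} with any one of the three metrics.
\begin{itemize}
\item[(i)] If $\lambda=0$, the output maximizes $J$ over all cross-group
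orderings.
\item[(ii)] If $\lambda>0$, then $|D(o_\lambda)|\le\eps+1/\lambda$.
\item[(iii)] If $\lambda>M$, then $|D(o_\lambda)|\le\eps$.
\end{itemize}
In particular, as $\lambda\to\infty$, the respective outputs satisfy
\begin{align*}
\Delta\mathrm{URF}&\le\max\Big(\frac1{n^a},\frac1{n^b}\Big),\\
\Delta\mathrm{xAUC}&\le\max\Big(\frac1{n_1^a},\frac1{n_1^b}\Big),\\
\Delta\mathrm{PRF}&\le
 \max\Big(\frac{n_0^b}{n_0n_1^a},\frac{n_0^a}{n_0n_1^b}\Big).
\end{align*}
\end{theorem}

Part (i) and the three displayed bounds form Theorem~1 of~\cite{cui23}.
Appendix~\ref{app:thm} gives the proof. One may also read
``$\lambda=\infty$'' as comparing candidates by $|D|$ alone. The proof of
(ii), with $U$ replaced by $0$ and $\lambda$ by $1$, then gives
$|D|\le\eps$ directly.

\section{Conclusion}\label{sec:end}
The fairness guarantees of \xo{} hold because a greedy step can always
keep the objective at or above $-\lambda\eps$, and the dynamic program
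does at least as well as that step. This proves the three bounds of Cui
\emph{et al.} together, and extends them to every positive weight at an
additive cost of $1/\lambda$.

\appendices
\section{Proof of Proposition~\ref{prop:step}}\label{app:step}
The pairs newly settled by appending $x$ are exactly the pairs $(x,z)$
with $z$ an unplaced instance of the other group. This gives (a).

If $x\in A$, only the first term of $D$ can change. It gains at most $n^b$
of its $n^an^b$ pairs for URF, at most $n_0^b$ of its $n_1^an_0^b$ pairs
for xAUC, and at most $n_0^b$ of its $n_1^an_0$ pairs for PRF. Each of
these ratios is $\eps_a$. It gains no pair if $B$ is exhausted. The case
$x\in B$ is symmetric, which gives (b).

For URF and xAUC, the empty prefix has $D=0$, which gives (c). For PRF,
the prefix at $(n^a,0)$ forces all of $A$ above all of $B$. Each positive
of $A$ then precedes at least as many negatives as each positive of $B$,
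so $D\ge0$ there. Symmetrically, $D\le0$ at $(0,n^b)$. Along the cells
$(0,n^b),\dots,(0,0),\dots,(n^a,0)$, consecutive values of $D$ differ by
at most $\eps$, by (b). The first nonnegative one therefore lies in
$[0,\eps]$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\noindent\textbf{(i)} Here $J=U$. We show by induction on length that
$o^*(q)$ maximizes $U$ among the prefixes at $q$. This is clear at
$(0,0)$. At any other cell $q$, a prefix has the form $o\oplus x$ with $o$
at a preceding cell $p$, and
\[
U(o\oplus x)\ \le\ U(o^*(p)\oplus x)\ \le\ U(o^*(q)).
\]
The first inequality follows from the induction hypothesis and
Proposition~\ref{prop:step}(a). The second is~\eqref{eq:update}.

\smallskip
\noindent\textbf{(ii)} Call a cell $p$ \emph{good} if
\[
J(o^*(p))\ \ge\ -\lambda\eps .
\]
The prefix in Proposition~\ref{prop:step}(c) is the one stored at its
cell, and $U\ge0$, so a good cell exists.

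Let $p$ be a good cell other than the last, and put $o=o^*(p)$. If one
group is exhausted, take the next instance $x$ from the other. Otherwise
take it from $A$ when $D(o)\le0$ and from $B$ when $D(o)>0$. By
Proposition~\ref{prop:step}(b), $D$ either stays fixed or moves toward
zero, overshooting by at most $\eps$. Thus
$|D(o\oplus x)|\le\max(|D(o)|,\eps)$. Since $U(o\oplus x)\ge U(o)\ge0$,
\begin{align*}
J(o\oplus x)&\ \ge\ U(o)-\lambda\max(|D(o)|,\eps)\\
&\ \ge\ \min(J(o),-\lambda\eps)\ =\ -\lambda\eps .
\end{align*}
By~\eqref{eq:update}, the cell of $o\oplus x$ is good. Repeating this step
shows that the last cell is good, so
\[
\lambda|D(o_\lambda)|\ \le\ \lambda\eps+U(o_\lambda)\ \le\ \lambda\eps+1 .
\]

\smallskip
\noindent\textbf{(iii)} By (ii), the integer $M(|D(o_\lambda)|-\eps)$ is
at most $M/\lambda<1$. Hence it is at most $0$. \qed

\end{document}
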